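# Zero-One Loss with Symmetric Unimodal Noise: One More Observation Attains the Discrete-Parameter Bound, up to a Sharp Factor of Order $n^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the minimax risk $c_n^*$ for estimating a location parameter in $[-d,d]$ to within $e<d$, from $n$ observations, with the lower bound $c_{l,n}$ obtained by confining the parameter to points spaced $2e$ apart. Among positive continuous symmetric densities, the bound is exact for all $n$ and $d$ if and only if the density is $2e$-MLR. Among symmetric unimodal densities, $c_n^*/c_{l,n}$ is at most 2 for $n=1$. It is unbounded for every $n\ge2$, even within the Cauchy scale family. One more observation closes the gap up to a polynomial factor: a rule based on a leave-one-out likelihood gives $c_n^*\le200\,n^{3/2}c_{l,n-1}$ for every symmetric unimodal density and every $n\ge2$. An example shows that the order $n^{3/2}$ is best possible for each fixed $d>e$.

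## 1 Introduction

Suppose that a location parameter must be estimated to within a tolerance $e$. If the parameter is one of finitely many points spaced $2e$ apart, the task becomes a test, and the error of the best test bounds the error of estimation from below. We determine how far this bound can be from the truth.

**Definition 1.1 (The continuous-parameter problem):** Let $d>e>0$. We observe $Z_i=\theta+V_i$, $1\le i\le n$, where the $V_i$ are independent with known density $f$. The risk of a nonrandomized rule $\delta$ is $R(\delta,\theta)=P_\theta[\,|\delta(Z)-\theta|>e\,]$, and
$$c_n^*=\inf_\delta\sup_{|\theta|\le d}R(\delta,\theta).$$
Rules may take any real value, since truncation to $[-(d-e),d-e]$ never increases the loss.

**Definition 1.2 (The discrete-parameter problem):** Let $w=2e$ and $N=\lceil d/e\rceil$. We write $c_{l,n}$ for the minimax probability of misidentifying $\theta$ from $n$ observations when $\theta\in\{0,w,\dots,(N-1)w\}$.

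**Definition 1.3 (Two classes of densities):** A positive density $f$ is *$2e$-MLR* if $f(x+2e)/f(x)$ is nonincreasing. The class $\mathcal U$ consists of the even densities, possibly unbounded, which are nonincreasing on $(0,\infty)$ and satisfy $P[|V_1|>e]>0$. The last condition only excludes problems with zero risk.

For one observation, Zeytinoglu and Mintz (1984) found monotone minimax rules for symmetric densities with monotone likelihood ratio. Kamberova and Mintz (1999) extended these rules to $2e$-MLR densities. Outside that class they used $c_{l,1}$ to certify a nonmonotone rule, and in a Cauchy example with $d=3e$ the rule came within 0.3% of the bound. Several observations are considered in a robust setting by Zeytinoglu and Mintz (1988), and for an unrestricted parameter by Huber (1968) and Gupta, Lee, Price and Valiant (2023). Bartroff and Chakraborty (2025) compute fixed-width intervals which are shortest among nondecreasing, grid-constrained procedures.

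The closest comparison of estimation with testing is that of Compton and Valiant (2025, Theorem 1.6). Let $\omega(u)$ be the largest shift whose squared Hellinger distance from $f$ is at most $u$. For unimodal $f$, not necessarily symmetric, they obtain an error of at most $4\omega(C\log(n/\alpha)/n)$ with probability $1-\alpha$, provided $\sqrt n\ge6\log(2/\alpha)$. Wang and Gao (2026) attain the two-point rate for unknown symmetric log-concave densities. These results concern the order of magnitude of the tolerance. Sievers (1978) and Kester and Kallenberg (1986) fix the tolerance and the density, and study the exponential rate of the risk. Here the tolerance is kept exactly, and the risks themselves are compared, at each sample size and uniformly over $\mathcal U$.

We make three contributions.

1. For positive continuous $2e$-MLR densities, we construct a minimax rule for every $n$ and show that $c_n^*=c_{l,n}$. Among positive continuous even densities, the $2e$-MLR condition cannot be weakened, already for $n=2$.
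2. Over $\mathcal U$, we show that $c_1^*/c_{l,1}\le N/(N-1)$, which is sharp for integer $d/e\ge3$, whereas $\sup c_n^*/c_{l,n}=\infty$ for every $n\ge2$.
3. Our main result is that, for each fixed $d>e$,
$$\sup_{f\in\mathcal U}\ \frac{c_n^*}{c_{l,n-1}}\ \asymp\ n^{3/2}\qquad(n\to\infty).$$

Section 2 treats the $2e$-MLR case. Section 3 constructs the rule which gives the upper bound in the main result. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Monotone Minimax Rules

For a vector $x$ of any length, put $p_\theta(x)=\prod_i f(x_i-\theta)$. Define
$$\tau_m(h)=\int_{\mathbb R^m}\min(p_0,p_h),\qquad \tau_m=\tau_m(w),\qquad \rho=\int\sqrt{f(x)f(x-w)}\,dx,$$
with $\tau_0(h)=1$. Then $\tau_m\le\rho^m$. As in Chazan, Zakai and Ziv (1975), we use the elementary inequality
$$\sum_{i=1}^N a_i-\max_i a_i\ \ge\ \sum_{i=1}^{N-1}\min(a_i,a_{i+1})\qquad(a_i\ge0).\tag{2.1}$$
To check it, bound each minimum by the member of the pair which is farther from a maximizing index.

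**Observation 2.1** For every density $f$,
$$\tfrac{N-1}{N}\,\tau_n\le c_{l,n}\le c_n^*.\tag{2.2}$$
If $f\in\mathcal U$ and $a,b\ge0$, then $\int\min(ap_0,bp_h)$ is nonincreasing in $h\ge0$, and
$$c_{l,n}\le(N-1)\tau_n\le(N-1)\rho^n.\tag{2.3}$$

*Proof.* The first inequality in (2.2) follows from the uniform prior and (2.1). For $h$ slightly larger than $w$, the interval $[-d,d]$ contains $N$ points spaced $h$ apart, and an estimate with error at most $e$ identifies the true point. Let $h\downarrow w$ and use the $L^1$-continuity of translation. This gives the second inequality.

For $f\in\mathcal U$ and one coordinate, the integral is
$$\int_0^\infty\big|\{af>y\}\cap(\{bf>y\}+h)\big|\,dy,$$
where $|\cdot|$ is Lebesgue measure. The two sets are intervals centered at $0$ and $h$, so their overlap is nonincreasing in $h$. For several coordinates, change the shift in one coordinate at a time. Finally, $P_\theta[p_{\theta'}\ge p_\theta]\le\tau_n(|\theta-\theta'|)\le\tau_n$ when $|\theta-\theta'|\ge w$. A union bound for the maximum likelihood rule gives (2.3). ∎

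The next theorem combines Huber's (1968) inversion of likelihood ratio tests with the risk equalization of Zeytinoglu and Mintz (1984). It does not require a one-dimensional sufficient statistic.

**Theorem 2.1** Let $f$ be positive, continuous and $2e$-MLR. Then $c_n^*=c_{l,n}$ for all $n\ge1$ and $d>e$, and there is a minimax rule which is nondecreasing in each observation.

*Proof.* The function $\psi(x)=\log[f(x-e)/f(x+e)]$ is nondecreasing. Put $\Lambda(z)=\sum_i\psi(z_i)=\log[p_e(z)/p_{-e}(z)]$, and order the pairs $(\Lambda(z),z_1)$ lexicographically. Their distribution has no atoms. Hence, for $0<\alpha<1$, we can choose an upper set $A_\alpha$ for this order with $P_{-e}[A_\alpha]=\alpha$. It is a Neyman–Pearson region: for some real $k_\alpha$, we have $\Lambda\ge k_\alpha$ on $A_\alpha$ and $\Lambda\le k_\alpha$ off it. Let $A_0=\emptyset$ and $A_1=\mathbb R^n$.

These sets increase with $\alpha$, and raising a coordinate never takes a point out of $A_\alpha$. The function $\beta(\alpha)=1-P_e[A_\alpha]$ is continuous and nonincreasing, with $\beta(0)=1$ and $\beta(1)=0$.

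For $c\in[0,1]$, set $\alpha_0=1$ and $\alpha_i=\max\{0,c-\beta(\alpha_{i-1})\}$. The iterated map is nondecreasing, so $\alpha_0\ge\alpha_1\ge\cdots$. The quantity $c-\beta(\alpha_{N-1})$ is continuous in $c$, and equals $-1$ at $c=0$ and $1$ at $c=1$. Fix a zero $c\in(0,1)$. Then $0<\alpha_{N-1}\le\alpha_1<1$, $\alpha_N=0$, and
$$\beta(\alpha_{i-1})+\alpha_i=c,\qquad1\le i\le N.\tag{2.4}$$

After a translation, the parameter interval lies in $[0,Nw]$. For $t\in[e,Nw-e]$, put
$$i(t)=\min\{N-1,\lfloor(t+e)/w\rfloor\},\qquad B_t=A_{\alpha_{i(t)}}+t(1,\dots,1).$$
The sets $B_t$ decrease with $t$. Define $\delta(z)=\sup\{t:z\in B_t\}$, with $\sup\emptyset=e$. This rule is nondecreasing in each coordinate, and $\{\delta>t\}\subset B_t\subset\{\delta\ge t\}$.

Let $(i-1)w\le\theta<iw$, or let $\theta=Nw$ and $i=N$. Then
$$P_\theta[\delta>\theta+e]\le\alpha_i,\qquad P_\theta[\delta<\theta-e]\le\beta(\alpha_{i-1}).$$
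The first event is empty for $i=N$, and the second is empty for $i=1$. By (2.4), the risk is at most $c$.

Now give the points $(i-1)w$ prior probabilities $\pi_i$ with $\pi_i/\pi_{i+1}=\exp(k_{\alpha_i})$. By (2.1), the Bayes risk in the discrete-parameter problem is at least
$$\sum_{i<N}\int\min\big(\pi_ip_{(i-1)w},\,\pi_{i+1}p_{iw}\big)=\sum_{i<N}\big[\pi_i\alpha_i+\pi_{i+1}\beta(\alpha_i)\big]=c.$$
Thus $c\le c_{l,n}\le c_n^*\le c$. ∎

**Theorem 2.2** Let $f$ be positive, continuous and even, but not $2e$-MLR. If $e<d\le2e$, then $c_2^*>c_{l,2}$.

*Proof.* Here $N=2$ and $\psi$ is odd. The test of $-e$ against $e$ which rejects when $(\Lambda,z_1)>(0,0)$ has equal error probabilities with sum $\tau_2$. Hence $c_{l,2}=\tau_2/2$.

Since $\psi$ is not nondecreasing, there are $x$ and $0<s<d-e$ with $\psi(x-s)>\psi(x+s)$. At $z=(x,-x)$ we have $\log(p_{t+e}/p_{t-e})=\psi(x-t)-\psi(x+t)$. Therefore the continuous function
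$$H_u=\min\{(p_{s+u}-p_{s-u})_+,\ (p_{-s-u}-p_{-s+u})_+\}$$
is positive at this point when $u=e$.

For $u$ slightly larger than $e$, put the uniform prior on the four values $\pm s\pm u$. Every action misses one of $s\pm u$, one of $-s\pm u$, and one of $\pm(s+u)$. The Bayes risk is thus at least $\frac14[2\tau_2(2u)+\int H_u]$. Letting $u\downarrow e$ gives $c_2^*\ge\tau_2/2+\frac14\int H_e>c_{l,2}$. ∎

## 3 Rules Based on a Leave-One-Out Likelihood

Throughout this section, $f\in\mathcal U$ and $n\ge2$. A single observation can produce a high and misleading peak of the likelihood. We therefore omit the observation nearest to the candidate value. Podgórski and Wallin (2015) used this device to estimate the location of an unbounded density. We then compare distant candidates in pairs, in the manner of Le Cam (1973) and Birgé (1983).

**Definition 3.1 (The rule $\delta_e$):** For $z$ with distinct coordinates, let
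$$S(\theta)=\prod_{i\ne j}f(z_i-\theta),\qquad\text{where }z_j\text{ is nearest to }\theta.$$
Since $f$ is even, ties do not affect $S$. Let $W(z)$ be the set of $\theta$ such that $S(\theta)>S(\theta')$ for almost every $\theta'$ with $|\theta'-\theta|>w$. If two coordinates coincide, let $W(z)=\emptyset$. Define $\delta_e(z)=e+\operatorname{ess\,inf}W(z)$ when $|W(z)|>0$, and $\delta_e(z)=z_1$ otherwise.

By Fubini's theorem, $W(z)$ cannot contain two sets of positive measure at distance greater than $w$. Hence the essential infimum is finite, and almost every point of $W(z)$ is within $e$ of $\delta_e(z)$. The rule is Borel measurable and translation equivariant.

**Theorem 3.1** For $f\in\mathcal U$, $n\ge2$ and all $\theta\in\mathbb R$,
$$R(\delta_e,\theta)\le100\,n^{3/2}\tau_{n-1}.$$
Consequently, $c_n^*\le200\,n^{3/2}c_{l,n-1}$ for every $d>e$.

In particular, the error is at most $e$ with probability at least $1-\alpha$ whenever $1-\rho\ge\log(100n^{3/2}/\alpha)/(n-1)$. For symmetric densities, this replaces the multiplier $4$ in the bound of Compton and Valiant by $1/2$, and removes the restriction on $\alpha$.

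The proof has two parts. A change of variables compares the risk with two-point testing errors at separations $h\ge w$, at the cost of a factor $n^2$. The following lemma recovers a factor $\sqrt n$ from the decay of these errors in $h$.

**Lemma 3.1** For $f\in\mathcal U$ and $m\ge0$,
$$\int_w^\infty f(h/2)\,\tau_m(h)\,dh\le\frac{8\,\tau_{m+1}}{\sqrt{m+1}}.$$

*Proof.* We have $\tau_1(h)=2\int_{h/2}^\infty f$. Put $a=\tau_1>0$. Fix $h>w$, and put $\Delta=a-\tau_1(h)\in(0,a]$.

Let $\nu$ be the image of the measure $\sqrt{f(x)f(x-h)}\,dx$ under $x\mapsto\log[f(x-h)/f(x)]$. Define $\mu$ in the same way with $w$ in place of $h$. Both measures are finite. They are symmetric, as the substitutions $x\mapsto h-x$ and $x\mapsto w-x$ show. Powers of measures will denote convolution powers.

Let $K(s)=\exp(-|s|/2)$. From $\min(u,v)=\sqrt{uv}\,K(\log(v/u))$ we obtain
$$\tau_m(h)=(K*\nu^m)(0),\qquad\tau_{m+1}=(K*\mu^{m+1})(0),$$
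$$(K*\nu)(s)=\int\min\{\exp(s/2)f(x),\ \exp(-s/2)f(x-h)\}\,dx,$$
and the corresponding formula for $K*\mu$. Observation 2.1 gives $K*\mu\ge K*\nu$. Also,
$$(K*\mu-K*\nu)(s)\ge a\exp(-|s|/2)-(a-\Delta)\exp(|s|/2)\ge\exp(|s|/2)\,(\Delta-a|s|).$$
Hence $K*\mu-K*\nu\ge T$, where $T(s)=(\Delta-a|s|)_+$.

Since $T$ vanishes outside $[-1,1]$, we have $\eta:=\int TK\ge\Delta^2/(2a)$. The inequality $K(s-x)\ge K(s)K(x)$ gives $K*T\ge\eta K$.

Put $\sigma_i=\mu^i*\nu^{m-i}$. Telescoping $\mu^{m+1}-\nu^{m+1}$ gives
$$K*\mu^{m+1}\ge\sum_{i=0}^mT*\sigma_i.\tag{3.1}$$
Replacing factors $\mu$ by $\nu$, one at a time, gives $K*\sigma_i\ge K*\nu^m$. Thus
$$(K*T*\sigma_i)(0)\ge\eta\,\tau_m(h).\tag{3.2}$$

The Fourier transforms of $K$ and $T$ are nonnegative, and those of $\mu$ and $\nu$ are real. A continuous positive definite function $u$ is largest at $0$, so $(K*u)(0)\le u(0)\int K=4u(0)$. We use this according to the parity of $m$.

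- If $m$ is odd, $u=K*\mu^{m+1}$ is positive definite. Convolve (3.1) with $K$ and use (3.2). This gives $4\tau_{m+1}\ge(m+1)\eta\,\tau_m(h)$.
- If $m$ is even, $u=T*\sigma_i$ is positive definite for each even $i$. Evaluate (3.1) at $0$, keep these terms, and use (3.2). This gives $4\tau_{m+1}\ge(m/2+1)\eta\,\tau_m(h)$.

In both cases, $\tau_m(h)\le16a\tau_{m+1}/[(m+1)\Delta^2]$.

We also have $a\tau_m(h)\le\tau_1\tau_m\le\tau_{m+1}$, because $\min(u,v)\min(u',v')\le\min(uu',vv')$. Substitute $y=\Delta/a$, for which $a\,dy=f(h/2)\,dh$. The integral in the lemma is then at most
$$\tau_{m+1}\int_0^\infty\min\Big\{1,\frac{16}{(m+1)y^2}\Big\}\,dy=\frac{8\,\tau_{m+1}}{\sqrt{m+1}}.\qquad∎$$

*Proof of Theorem 3.1.* By equivariance we may take $\theta=0$. The set $\{z:0\in W(z),\ |\delta_e(z)|>e\}$ meets each line parallel to $(1,\dots,1)$ in a null set, so it is null. Since $f$ is even,
$$R(\delta_e,0)\le P_0[0\notin W]\le2P_0[E],$$
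where $E$ is the event that $S(h)\ge S(0)$ for a set of $h>w$ of positive measure. We disregard the null set on which two observations coincide or one equals $0$ or $w$.

*Collapsing a cell.* Let $C_i$ be the closed interval of points for which $z_i$ is a nearest observation. For $z\in E$, choose $h>w$ with $S(h)\ge S(0)$, and indices $j,k$ with $0\in C_j$ and $h\in C_k$. Write $v=z_j$ and $t=z_k$, so that $v\le t$. Let $x$ be the vector of observations whose indices are not in $\{j,k\}$.

Let $q\le q'\le\infty$ be the endpoints of $C_k\cap[w,\infty)$. Observations below $t$ are less than $q$, and observations above $t$ exceed $q'$. Form $x'$ from $x$ by subtracting $q'-q$ from each coordinate above $t$. If there is no such coordinate, then $x'=x$.

The moved coordinates remain above $q>0$, so $p_0(x)\le p_0(x')$. Since $q\le h\le q'$, we also have $|x_i-h|\ge|x_i'-q|$ for each $i$, so $p_h(x)\le p_q(x')$. If $j\ne k$, then $v<q\le h$. Using $p_0(z)=f(v)\min\{S(0),S(h)\}$, we obtain
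$$p_0(z)\le f(v)\min\{p_0(x'),\,p_q(x')\}\qquad(j=k),\tag{3.3}$$
$$p_0(z)\le f(v)\min\{f(t)p_0(x'),\,f(q-v)p_q(x')\}\qquad(j\ne k).\tag{3.4}$$
The right sides do not depend on $h$. We integrate them and sum over $j$ and $k$, in three cases.

*Case 1: $j=k$.* The cell contains $0$ and $h$, so $q=w$. If $s$ is the least observation above $t$, then $q'=(s+t)/2$, and $s$ is moved to $w+(s-t)/2$. Differences between moved coordinates are unchanged, and the moved coordinates are exactly the coordinates of $x'$ above $w$.

For fixed $t$, the map $x\mapsto x'$ is therefore one-to-one and piecewise affine, with Jacobian $1/2$ or $1$. By (3.3), each $j$ contributes at most $2\tau_{n-1}$. The total is at most $2n\tau_{n-1}$.

*Case 2: $j\ne k$ and $q=w$.* Here $t$ is nearest to $w$. Also $t>0$, because $v<t$ and $|v|\le|t|$. Put $t'=w-|t-w|$. Then $|t'|\le t$, and every observation below $t$, including $v$, is at most $t'$. Hence $f(t)\le f(t')$ and $f(w-v)\le f(w-t')$, and (3.4) gives
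$$p_0(z)\le f(v)\min\{p_0(t',x'),\,p_w(t',x')\}.$$

Fix $v$ and the sign of $t-w$. As in Case 1, the map $(t,x)\mapsto(t',x')$ is one-to-one, with absolute Jacobian at least $1/2$. In its image, $t'$ is the largest of the coordinates which lie below $w$. By permutation symmetry, the integral of $\min(p_0,p_w)$ over this part of $\mathbb R^{n-1}$ is at most $\tau_{n-1}/(n-1)$. Summing over two signs and $n(n-1)$ pairs gives a total of at most $4n\tau_{n-1}$.

*Case 3: $j\ne k$ and $q>w$.* Now $q$ is the midpoint of $t$ and the preceding observation, so $f(t)\le f(q)$. The passage from $(v,t,x)$ to $(v,q,x')$ preserves the order of the points and fixes $v$. It halves the one or two gaps adjacent to $t$, and preserves all other gaps. It is therefore one-to-one, with Jacobian at least $1/4$. By (3.4), each pair $(j,k)$ contributes at most
$$4\int_w^\infty\tau_{n-2}(q)\int_{-\infty}^qf(v)\max\{f(q),f(q-v)\}\,dv\,dq.$$

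For $v\le q/2$, the maximum is at most $f(q/2)$. For $q/2<v<q$, the inner integrand is at most $f(q/2)f(q-v)$. The inner integral is thus at most $\frac32f(q/2)$. By Lemma 3.1 with $m=n-2$, the total is at most $48n\sqrt{n-1}\,\tau_{n-1}$.

Adding the three cases gives
$$R(\delta_e,0)\le12n\big(1+8\sqrt{n-1}\big)\tau_{n-1}\le12\sqrt{65}\,n^{3/2}\tau_{n-1}\le100\,n^{3/2}\tau_{n-1}.$$
The second assertion follows from $\tau_{n-1}\le2c_{l,n-1}$, which is contained in (2.2). ∎

## 4 Lower Bounds and Examples

**Theorem 4.1** Fix $d>e>0$.

(i) We have $\sup_{\mathcal U}c_1^*/c_{l,1}\le N/(N-1)$. Equality holds if $d=Ne$ and $N\ge3$.

(ii) For every $n\ge2$, we have $\sup_{\mathcal U}c_n^*/c_{l,n}=\infty$. The ratio tends to infinity for Cauchy densities as the scale tends to zero.

(iii) There is an absolute constant $\kappa>0$ such that, for every $n\ge4$,
$$\kappa\,\frac{d-e}{d(N-1)}\,n^{3/2}\ \le\ \sup_{\mathcal U}\frac{c_n^*}{c_{l,n-1}}\ \le\ 200\,n^{3/2}.$$

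The rule $\delta(z)=z$ has risk $\tau_1$, so the upper bound in (i) follows from (2.2). The upper bound in (iii) is Theorem 3.1. The three examples below prove the remaining assertions.

**Example 4.1 (One observation)** Scale so that $w=1$, and let $d=N/2$ with $N\ge3$. For $0<\varepsilon<1/2$, let $f$ equal $1-\varepsilon$ on $|x|\le1/2$, equal $\varepsilon/N$ on $1/2<|x|\le(N+1)/2$, and vanish elsewhere.

Center the discrete parameter set at $0$. Decide $\theta$ when $|z-\theta|<1/2$, and also in the following cases:

- for $\theta>0$, when $(N-1)/2<z-\theta<(N+1)/2$, and symmetrically for $\theta<0$;
- for $\theta=0$, if it belongs to the set, when $N/2<|z|<(N+1)/2$.

These regions are disjoint. Each parameter value is identified with probability at least $1-\varepsilon+\varepsilon/N$, so $c_{l,1}\le\varepsilon(N-1)/N$.

Now let $\delta$ have maximum risk at most $\varepsilon$ on $[-d,d]$, and put
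$$B=\{z:\ 1/2<z<(N+1)/2,\ |\delta(z)|\le1/2\}.$$
For $1<\theta\le N/2$, each $z\in B$ produces an error. Hence $|B\cap[\theta-\frac12,\theta+\frac12]|\le\varepsilon/(1-\varepsilon)$, and by continuity this also holds at $\theta=1$. At most $N$ such intervals cover $B$, so $|B|\le N\varepsilon/(1-\varepsilon)$. The same argument applies on the negative axis. Therefore
$$R(\delta,0)\ge\varepsilon-\frac{2\varepsilon^2}{1-\varepsilon}.$$
This lower bound applies to $c_1^*$, and letting $\varepsilon\downarrow0$ proves (i).

The other two examples use a common prior. Let $\lambda=d-e$, $I_-=[-d,-e)$ and $I_+=(e,d]$. Let $J_\pm$ be the middle half of $I_\pm$. Every action misses all of $I_-$ or all of $I_+$. The uniform prior on their union therefore gives
$$c_n^*\ge\frac12\int\min(m_-,m_+),\qquad m_\pm(z)=\frac1\lambda\int_{I_\pm}p_\theta(z)\,d\theta.\tag{4.1}$$

**Example 4.2 (Cauchy noise)** Let $f(x)=\gamma/[\pi(\gamma^2+x^2)]$ with $\gamma<\lambda/4$, and let $n\ge2$. Suppose $z_1\in J_-$, $z_2\in J_+$, and the other coordinates lie in $[-d,d]$. Since $P[|V_1|\le\gamma]=1/2$, both $m_-$ and $m_+$ are at least $f(2d)^{n-1}/(2\lambda)$. By (4.1),
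$$c_n^*\ge\frac{\lambda}{16}(2d)^{n-2}f(2d)^{n-1}.$$
This is of order $\gamma^{n-1}$ as $\gamma\downarrow0$.

The integrand defining $\rho$ is symmetric about $e$, so
$$\rho\le2\sqrt{f(e)}\int_{-e}^e\sqrt f+2\int_{-\infty}^{-e}f\le\frac{2\gamma}{\pi e}\big[2\operatorname{arsinh}(e/\gamma)+1\big].$$
By (2.3), $c_{l,n}=O(\gamma^n\log^n(1/\gamma))$. This proves (ii).

**Example 4.3 (The factor $n^{3/2}$)** Fix $n\ge4$, and let $g$ be the $\mathcal N(0,nd^2)$ density. Put
$$f=\frac{1-\varepsilon}{2r}\mathbf 1_{[-r,r]}+\varepsilon g,\qquad r=\frac{\varepsilon}{2n^2g(0)},$$
where $\varepsilon$ is so small that $r<\min(e,\lambda/4)$. Then $f\in\mathcal U$.

Expand $f(x)f(x-w)$ and use the subadditivity of the square root. The two uniform components have disjoint supports, so
$$\rho\le\varepsilon+2\sqrt{2r\varepsilon g(0)}=\varepsilon(1+2/n).$$
By (2.3),
$$c_{l,n-1}\le8(N-1)\varepsilon^{n-1}.\tag{4.2}$$

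For the lower bound, we use samples with one tight pair in each of $I_-$ and $I_+$. For distinct indices $i,i',j,j'$, let $B$ be the set on which
$$z_i\in J_-,\qquad z_j\in J_+,\qquad0<z_{i'}-z_i<r,\qquad0<z_{j'}-z_j<r,$$
and no other two coordinates are within $r$ of each other. These sets are disjoint, and there are $n(n-1)(n-2)(n-3)\ge3n^4/32$ of them.

Let $y$ be the vector of the remaining $n-4$ coordinates, and put
$$G(y)=\min\Big\{\prod_k g(y_k-d),\ \prod_k g(y_k+d)\Big\}.$$
By log-concavity, $\prod_kg(y_k-\theta)\ge G(y)$ for $|\theta|\le d$. With $\Phi$ the standard normal distribution function,
$$\int G=2\Phi\big(-\sqrt{(n-4)/n}\,\big)\ge2\Phi(-1).$$

In (4.1), restrict $\theta$ to $[z_i,z_i+r]$ for $m_-$ and to $[z_j,z_j+r]$ for $m_+$. Use the uniform component for the nearby pair and the normal component for all other coordinates. On $B$, this gives
$$\min(m_-,m_+)\ge\frac r\lambda\Big(\frac{1-\varepsilon}{2r}\Big)^2\varepsilon^{n-2}g(2d)^2\,G(y).$$

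Let $\varepsilon\downarrow0$ with $n$ fixed. Rescale the two gaps by $r$ and apply dominated convergence. We obtain $\int_BG(y)\,dz=(1+o(1))(\lambda r/2)^2\int G$. Moreover,
$$r\,g(2d)^2=\frac{\varepsilon\exp(-4/n)}{2n^2d\sqrt{2\pi n}}.$$
Summing over the sets $B$ in (4.1) gives
$$c_n^*\ge(1+o(1))\,\frac{3\,\Phi(-1)\exp(-1)}{1024\sqrt{2\pi}}\cdot\frac{d-e}{d}\,n^{3/2}\varepsilon^{n-1}.$$
Together with (4.2), this proves (iii). ∎

**Observation 4.1** A different choice of the discrete parameter set does not avoid Examples 4.2 and 4.3. A subset of $[-d,d]$ with spacings at least $2e$ has at most $N+1$ points. By the proof of (2.3), its minimax identification error from $m$ observations is at most $N\rho^m$. The two examples use only a bound of this form.

## 5 Conclusions

The monotone minimax rules of Kamberova and Mintz extend to every sample size, and for positive continuous $2e$-MLR densities the discrete-parameter problem gives the exact minimax risk. Among positive continuous symmetric densities, no weaker condition gives this equality for all $n$ and $d$.

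The accuracy of the discrete-parameter bound in their Cauchy example does not extend to all symmetric unimodal densities. With one observation and $d=3e$, the minimax risk can exceed the bound by an amount arbitrarily close to 50%. With two or more observations, no factor depending only on $n$, $d$ and $e$ suffices. One additional observation restores a uniform comparison, and the best factor then has order $n^{3/2}$.

We have not determined the best constant in this factor. Our extremal examples have risks tending to zero, so a smaller factor may hold at a fixed confidence level. Symmetry is used both in Lemma 3.1 and in the proof of Theorem 3.1, and we leave open whether the same order holds for asymmetric unimodal densities.
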